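# Limits of Learned Error Correction in Graph Neural Networks with Fixed Communication Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Graph Neural Network (GNN) is split across machines, traffic can be reduced by sending a random fraction $1/r$ of the activations and replacing the rest by zeros. Cerviño et al. observed that a fixed ratio $r$ costs accuracy, and proposed lowering $r$ during training. Since the network is trained through the compressor, it might instead learn an error-correcting code. We determine how well the best such code performs. Consider a node that must sum the $F$-dimensional Gaussian features of $d$ remote neighbors through $M\ge F$ independently masked channels, each with $\Theta(\log d)$ bits of precision. For every fixed $r$ and $M\le d^{1-\delta}F$, the smallest relative squared error is of order $F/M$, even with arbitrary nonlinearities and feedback. Plain repetition is therefore optimal up to a constant factor. The floor disappears at $M\approx dF$, up to logarithms. If all senders use the same mask, an explicit ReLU network makes the error exponentially small in $M/F$.

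## I. Introduction

Graph Neural Networks alternate between transforming the features of each node and summing them over neighborhoods. When the graph is stored on several machines, each of these sums requires communication. Cerviño, Turja, Mostafa, Himayat and Ribeiro [1] reduce this cost by transmitting a random subset of the entries. The receiver fills the gaps with zeros and evaluates the graph convolution as usual. They prove that training at a fixed ratio reaches a neighborhood of a stationary point, and they observe a loss of accuracy. Their algorithm, VARCO, avoids the loss by driving the ratio to one.

Their analysis bounds the damage from above and does not show that any damage is necessary. There is reason to suspect that it is not. Gradients pass through the compressor, so the weights adapt to it. The compressor is also an erasure channel, and erasures are easy to correct with redundancy. This raises the question studied here: *can a wider or deeper GNN learn to undo compression at a fixed ratio?*

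The difficulty is that messages are summed before the next nonlinearity can inspect them. If each neighbor loses different entries, the receiver sees sums over unknown subsets of its neighbors. We show that over a large range of widths, no code handles this much better than repetition.

Our contributions are the following.

1. We prove a lower bound on the error of a compressed convolution. It holds for all weights and all node-wise maps, and on trees it holds at every depth (Propositions 1 and 3).
2. We match the bound up to a constant factor, simultaneously in the ratio, the width, the number of features and the precision (Proposition 2 and Corollary 1).
3. We locate, up to logarithms, the width at which the floor disappears (Proposition 4).
4. We show that a mask shared by all senders lets a ReLU GNN reproduce an uncompressed one exactly, with high probability, at an overhead independent of the graph (Proposition 5).

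## Related work

**Compressed Activations.** Convergence guarantees are available for quantized GNN messages [2] and for compressing the change in an activation between epochs [3]. Error compensation has been applied to boundary features [4], and masking bias can be reduced by extrapolating across masking rates [5]. These works modify the compressor or the optimizer. We keep the compressor and ask what the best network can compute.

**Randomly Perturbed Networks.** The variance of a GNN under random link failures is bounded above in [6]. Optimal linear networks with one hidden layer under dropout are characterized in [7], where the penalty is inversely proportional to the width. Neither result excludes a nonlinear code with exponentially small error. The depth and width lower bounds of [8] concern noiseless messages.

**Computation over Shared Channels.** On a Gaussian multiple-access channel, lattice codes compute a sum of independent Gaussian sources with error exponentially small in the number of channel uses per source symbol [9]. The cut-set bound in our setting is also only exponentially small. We show that the true decay is inverse linear. Optimality of uncoded transmission was known for sensors observing a common source [10]. Our sources are independent, and erasures are the only noise.

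**Information in Subsamples.** The closest technique is Blanc's leave-one-out bound on the information revealed by a query to a random subsample [11], which builds on [12]. That bound is linear in the number of possible answers, which here exceeds $d$. For sums we obtain a logarithmic dependence, after disclosing rare values separately. Our proof borrows entropy increments of random walks [13], Mineka's extraction of a Bernoulli component [14], and the averaging argument behind the discrete Stam inequality [15].

## II. Graph Neural Networks Under Compression

Let $\mathbf S$ be the shift operator of a graph whose nodes are partitioned among machines. A GNN layer has the form

$$\mathbf X_l=\rho\big(\mathbf X_{l-1}\mathbf H_{l,0}+\mathbf S\mathbf X_{l-1}\mathbf H_{l,1}\big).\tag{1}$$

Each multiplication by $\mathbf S$ is an *exchange*. Longer graph filters use several exchanges. Layers with $\mathbf H_{l,1}=0$ are *node-wise* and use none. A *channel* is one transmitted column in one exchange, and $M$ is the total number of channels in a forward pass.

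Fix a ratio $r>1$, and write $p=1/r$ and $q=1-p$. If node $j$ holds the value $z_{ja}$ in channel $a$, then node $i$ receives

$$\sum_{j\text{ local}}S_{ij}z_{ja}+\sum_{j\text{ remote}}S_{ij}\,\omega_{ja}z_{ja},\tag{2}$$

where the mask bit $\omega_{ja}$ equals one with probability $p$. The description in [1] leaves open the joint law of the masks of different nodes. We begin with independent masks, at a node $i$ whose remote neighbors are $1,\dots,d$, with $d\ge3$.

**Assumption 1.** Mask bits are independent across senders, destination machines and channels, and are independent of the features.

**Assumption 2.** Transmitted values are integers of magnitude at most $2^b$, where $b\ge1$, times a unit that depends only on the channel. The weights $S_{i1},\dots,S_{id}$ are equal.

**Assumption 3.** Node features are independent standard Gaussian vectors in $\mathbb R^F$.

**Assumption 4.** At least one of the following holds.

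- The network has one exchange.
- The receptive field of $i$ is a tree, and no remote neighbor of $i$ has another neighbor on the machine of $i$.

Assumption 2 describes mean aggregation with fixed-point messages. Local computations may have unlimited precision. The first case of Assumption 4 allows any graph and any number of node-wise layers. The second allows any number of exchanges.

### A. The Network as a Code

We ask the network to reproduce one uncompressed convolution, $[\mathbf S\mathbf X_0]_i$. Condition on all features except $x_1,\dots,x_d$, and on all masks except those in (2). The unknown part of the target is then a multiple of $\sum_jx_j$. By Assumption 4, each $x_j$ can influence the other neighbors' messages to $i$ only through $i$. Every network is therefore an instance of the following object.

**Definition 1.** A *code* consists of measurable encoders $\phi_{ja}$ with values in $\mathbb Z\cap[-2^b,2^b]$ and a decoder $\psi:\mathbb Z^M\to\mathbb R^F$. For $a=1,\dots,M$, it generates

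$$z_{ja}=\phi_{ja}(x_j,y_1,\dots,y_{a-1}),\qquad y_a=\sum_{j=1}^d\omega_{ja}z_{ja}.$$

Its relative error is

$$\mathcal E=\frac1{dF}\,\mathbb E\Big\|\psi(y_1,\dots,y_M)-\sum_{j=1}^dx_j\Big\|^2 .$$

We write $\mathcal E^*$ for the infimum over codes under Assumption 1.

The zero decoder has error one. Without compression, $F$ channels give an error limited only by rounding. Definition 1 grants node identifiers and perfect feedback, so its lower bounds hold for every outcome of training. The codes we construct use neither. They apply node-wise step functions around one exchange, and ReLU layers with biases reproduce these functions outside a set of arbitrarily small probability.

## III. Fixed Compression with Independent Masks

Logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants. Define

$$B=\log(2^{b+1}d+1),\qquad \Lambda=\frac{q\,dF}{MB^3}.$$

A received sum takes at most $e^B$ values. The quantity $\Lambda$ measures how far the width is below $qdF$.

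**Proposition 1 (Error Floor).** If $M\ge F$ and $\Lambda\ge C$, then

$$\mathcal E^*\ \ge\ c\,\min\Big\{1,\ \frac{(r-1)F}{M}\cdot\frac{\log\Lambda}{B}\Big\}.$$

*Proof.* See Appendix A. ∎

The proof separates two kinds of transmitted value. A common value is hidden by the fluctuations that erasures cause in the other messages. A rare value may be readable, but disclosing it only gives information about one sender. With few channels, such disclosures leave every sender's features uncertain.

Repetition attains this bound, provided that spare precision is used to pack several features into one channel.

**Proposition 2 (Repetition).** Let $1\le s\le F$ be an integer with $b\ge4s\log_2d$, and suppose $k=\lfloor Ms/F\rfloor\ge1$. Then

$$\mathcal E^*\le\frac{2(r-1)}{k+r-1}+\frac4{d^2}.$$

*Proof.* See Appendix B. ∎

**Corollary 1 (Optimal Error).** Fix $\delta\in(0,1)$ and let $d$ be sufficiently large in terms of $\delta$. Suppose that

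$$F\le M\le q\,d^{1-\delta}F,\qquad 4\log_2d\le b\le\min\{4F\log_2d,\ d^{\delta/4}\}.$$

Then, up to factors depending only on $\delta$,

$$\mathcal E^*\ \asymp\ \min\Big\{1,\ \frac{(r-1)F}{M}\cdot\frac{\log d}{b}\Big\}.\tag{3}$$

*Proof.* See Appendix B. ∎

Each neighbor transmits about $R=Mb/(rF)$ bits per feature. Equation (3) says that the error is of order $\min\{1,q\log d/R\}$. An uncompressed layer with $R$-bit entries has error exponentially small in $R$. Within this range, the global minimum of the compressed training loss improves by a large factor only if the width or precision grows by that factor, or if $r-1$ shrinks by it. VARCO takes the last option.

Normalizing by the number of surviving neighbors does not evade the bound. That number can be carried in an extra digit of each message, at a cost of $O(\log d)$ bits.

The floor also persists when every vector keeps an exact number of entries.

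**Proposition 3 (Exact Counts).** Suppose the encoders use no feedback, and each sender independently keeps a uniformly random set of exactly $M/r$ channels. If $M\ge F$, $\Lambda\ge C$ and $pqF\ge B\log(M+1)$, then every code satisfies

$$\mathcal E\ge c\,\frac{qF}{M}\cdot\frac{\log\Lambda}{B}.$$

*Proof.* See Appendix C. ∎

This is the bound of Proposition 1 up to a factor $r$, and Proposition 2 also holds for these masks. Some condition on $F$ is necessary. If $F=1$, repeating the feature in all channels counts every sender exactly $M/r$ times.

### A. The Width at Which the Floor Disappears

**Proposition 4 (Recovery Above the Threshold).** Let $0<\varepsilon\le1$. If

$$b\ge C\log(d/\varepsilon),\qquad M\ge C\,(r+qd)\,F\log^2(d/\varepsilon),$$

then $\mathcal E^*\le\varepsilon$.

*Proof.* See Appendix D. ∎

For fixed $r$ and $b$ a sufficiently large multiple of $\log d$, Propositions 1 and 4 show that error $d^{-2}$ takes $dF$ channels, up to powers of $\log d$. This is about the width needed to carry every neighbor separately.

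## IV. Fixed Compression with a Common Mask

Now replace Assumption 1 by $\omega_{ja}=\omega_a$ for all senders and destinations, with independent bits $\omega_a$. This amounts to using one random key throughout the graph. Each individual message has the same distribution as before, so the expected traffic and its compression error are unchanged.

**Proposition 5 (Exact Emulation).** Consider a ReLU GNN of the form (1) with $L$ layers and widths at most $F$. For each integer $k\ge1$, there is a ReLU GNN with $L$ exchanges, each of at most $2Fk$ channels, with the following property. On every partitioned graph with entrywise nonnegative $\mathbf S$, with probability at least $1-2LFq^k$, its compressed output equals the uncompressed output of the original network at every node and for every input.

*Proof.* See Appendix E. ∎

In the setting of Definition 1, this construction reaches error $\varepsilon$ with $O(rF\log(d/\varepsilon))$ channels of $O(\log(d/\varepsilon))$ bits. For example, fix $r$ and take $\varepsilon=d^{-1/2}$ with logarithmic precision. A common mask needs $O(F\log d)$ channels, whereas independent masks need $\Theta(F\sqrt d)$. An analysis based only on the error of each message cannot distinguish these two schemes.

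## V. Conclusion

We determined, up to a constant factor, the smallest error with which a GNN can compute a convolution through independently masked messages, for widths polynomially below $qdF$. Nonlinear encoders and feedback improve on packed repetition by at most a constant. A common mask permits exponentially small error at the same ratio.

These results concern the network's output while compression is active. They do not cover evaluation with compression switched off, or pipelines that decode messages before summing them or retransmit lost entries. The lower bounds are asymptotic in the degree, and their constants are not optimized. They leave open the case of several exchanges on graphs with short cycles.

## References

[1] J. Cerviño, M. A. Turja, H. Mostafa, N. Himayat, A. Ribeiro, "Distributed training of large graph neural networks with variable communication rates," arXiv:2406.17611, 2024.

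[2] M. Zhang et al., "Boosting distributed full-graph GNN training with asynchronous one-bit communication," arXiv:2303.01277, 2023.

[3] J. Wang et al., "Fine-tuning language models over slow networks using activation compression with guarantees," arXiv:2206.01299, 2022.

[4] Z. Zhang et al., "CondenseGraph: Communication-efficient distributed GNN training via on-the-fly graph condensation," arXiv:2601.17774, 2026.

[5] F. Genans, E. Scornet, "Increasing missingness to reduce bias: Richardson-SGD with missing data," arXiv:2605.19641, 2026.

[6] Z. Gao, E. Isufi, A. Ribeiro, "Stochastic graph neural networks," *IEEE Trans. Signal Process.*, 2021.

[7] P. Mianjy, R. Arora, R. Vidal, "On the implicit bias of dropout," *ICML*, 2018.

[8] A. Loukas, "What graph neural networks cannot learn: depth vs width," *ICLR*, 2020.

[9] B. Nazer, M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

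[10] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, 2008.

[11] G. Blanc, "Subsampling suffices for adaptive data analysis," *STOC*, 2023.

[12] V. Feldman, T. Steinke, "Calibrating noise to variance in adaptive data analysis," *COLT*, 2018.

[13] V. A. Kaimanovich, A. M. Vershik, "Random walks on discrete groups: boundary and entropy," *Ann. Probab.*, 1983.

[14] J. Mineka, "A criterion for tail events for sums of independent random variables," *Z. Wahrsch. Verw. Gebiete*, 1973.

[15] A. Kagan, "A discrete version of the Stam inequality and a characterization of the Poisson distribution," *J. Statist. Plann. Inference*, 2001.

[16] S. G. Bobkov, G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, 2014.

[17] Y. Polyanskiy, Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

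## Appendix A. Proof of Proposition 1

We write $H$ for entropy, $h$ for differential entropy and $I$ for mutual information. For a law $\mu$ on $\mathbb Z$, its translate by $v$ is $\mu^v$. The squared Hellinger distance $\mathrm{He}(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ satisfies the standard inequalities

$$\mathrm{TV}^2\le\mathrm{He}\le2\,\mathrm{TV},\qquad \mathrm{He}\le\mathrm{KL}\le\chi^2 .$$

If $\xi$ is Bernoulli$(p)$ and $Y$ has conditional law $P_\xi$ and marginal law $\bar P$, then

$$I(\xi;Y)\ge q\,\mathrm{He}(P_0,\bar P)+p\,\mathrm{He}(P_1,\bar P)\ge pq\,\mathrm{He}(P_0,P_1).\tag{4}$$

For a vector $x$ with independent components, the chain rule gives

$$\sum_jI(x_j;Y)\le I(x;Y)\le\sum_jI(x_j;Y\mid x_{-j}).\tag{5}$$

We first prove three lemmas.

**Lemma 1 (Masked Sums Are Nearly Shift Invariant).** Fix integers $z_1,\dots,z_d$ of magnitude at most $2^b$. Let $\mu_G$ be the law of $\sum_{j\in G}\omega_jz_j$, with independent Bernoulli$(p)$ bits. Let $\Delta(g)$ be the average of

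$$pq\,\mathrm{He}(\mu_G,\mu_G^{z_j})$$

over $|G|=g$ and $j\notin G$. Then $\sum_{g=0}^{d-1}\Delta(g)\le B$ and $\Delta(g)\le B/(g+1)$.

*Proof.* By (4), the displayed quantity is at most

$$I\Big(\omega_j;\sum_{k\in G\cup\{j\}}\omega_kz_k\Big)=H(\mu_{G\cup\{j\}})-H(\mu_G).$$

The averages of the right side telescope in $g$ to $H(\mu_{\{1,\dots,d\}})\le B$. For a fixed set $G\cup\{j\}$, the left side summed over its $g+1$ elements is at most $B$, by (5). ∎

**Lemma 2 (Information in an Absorbed Value).** Let $\mu_{ik}$, for $i\le m$ and $k\le K$, be finitely supported laws on $\mathbb Z$. Put $\mu_i=\mu_{i1}*\dots*\mu_{iK}$ and $\mu=\mu_1*\dots*\mu_m$, and assume $\eta=e^{-K/32}\le1/4$. Call an integer $v$ *absorbed* if

$$\frac1{mK}\sum_{i,k}\mathrm{He}(\mu_{ik},\mu_{ik}^v)\le\frac1{16}.$$

Let $N\sim\mu$, $\xi\sim\text{Bernoulli}(\theta)$ and $V$ be independent. Suppose $V$ is always absorbed and $N+\xi V$ takes at most $e^B$ values. Then

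$$I(V;N+\xi V)\le\frac{72\theta^2}{m^2}\sum_{i=1}^m\mathbb E\,\mathrm{He}(\mu_i,\mu_i^V)+\theta\eta(B+144).$$

*Proof.* Fix an absorbed $v$. Call $(i,k)$ good if $\mathrm{He}(\mu_{ik},\mu_{ik}^v)\le1/4$. At most a quarter of the pairs are not good. Hence the set $A$ of indices $i$ with at least $K/2$ good pairs has $|A|\ge m/2$.

*Step 1: a bounded likelihood ratio.* For a good pair, the total variation distance is at most $1/2$. There is thus a measure $\kappa$ of mass $1/2$ with $\kappa\le\mu_{ik}$ and $\kappa^v\le\mu_{ik}$. It follows that $\mu_{ik}\ge(\kappa+\kappa^v)/2$. In other words, with probability $1/2$ a sample from $\mu_{ik}$ is an integer plus $v$ times an independent fair bit.

For $i\in A$, a sample from $\mu_i$ can therefore be written as $U+vJ$. Here $n$ is the number of fair bits used, and $J$ is Binomial$(n,1/2)$ given $(U,n)$. The law of $U+v(J+1)$ is $\mu_i^v$. Whenever $u+1\le3(n-u)$,

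$$\Pr(J=u\mid n)\le3\Pr(J=u+1\mid n).$$

Each good pair independently adds one to $J$ with probability $1/4$, and one to $n-J$ with probability $1/4$. The remaining event thus has probability

$$\Pr\big(J\ge3(n-J)\big)\le\mathbb E\,(4/3)^{J-3(n-J)}\le\Big(\frac12+\frac13+\frac{27}{256}\Big)^{K/2}\le\eta .$$

So $\min(\mu_i^v,3\mu_i)$ has mass at least $1-\eta$. Its normalization $\nu_i$ satisfies $\nu_i\le4\mu_i$ and $(1-\eta)\nu_i\le\mu_i^v$. In particular $\mathrm{He}(\nu_i,\mu_i^v)\le2\eta$, and

$$\chi^2(\nu_i\|\mu_i)\le9\,\mathrm{He}(\nu_i,\mu_i)\le18\,\mathrm{He}(\mu_i^v,\mu_i)+36\eta .$$

*Step 2: averaging over groups.* Let $\nu_{(v)}$ be the average, over $i\in A$, of the convolution $\mu$ with its factor $\mu_i$ replaced by $\nu_i$. Then $(1-\eta)\nu_{(v)}\le\mu^v$.

Before the $m$ samples are summed, the density of this mixture with respect to $\mu_1\otimes\dots\otimes\mu_m$ is $|A|^{-1}\sum_{i\in A}\nu_i/\mu_i$. This is an average of independent variables of mean one. Summing the samples cannot increase $\chi^2$, so

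$$\chi^2(\nu_{(v)}\|\mu)\le\frac1{|A|^2}\sum_{i\in A}\chi^2(\nu_i\|\mu_i)\le\frac{72}{m^2}\sum_i\mathrm{He}(\mu_i,\mu_i^v)+144\eta .\tag{6}$$

*Step 3: information.* Given $V=v$, the output has law

$$(1-\theta)\mu+\theta(1-\eta)\nu_{(v)}+\theta\eta\,\sigma_v$$

for some law $\sigma_v$. Disclose whether the last component was used. This event is independent of $V$ and has probability $\theta\eta$. On it, the information is at most $B$.

Off it, the output law is $\mu+\theta'(\nu_{(v)}-\mu)$ with $0\le\theta'\le\theta$. Using $\mu$ as a reference law bounds the information by $\theta^2\,\mathbb E\chi^2(\nu_{(V)}\|\mu)$. Inequality (6) completes the proof. ∎

**Lemma 3 (Private and Joint Disclosures).** Let $x_1,\dots,x_t$ be independent standard Gaussian vectors in $\mathbb R^F$. Let $\tau=(\tau_s)$ be a finite sequence of finitely valued symbols. Each position is designated either *joint* or *private* to one index $j$. At a position private to $j$, the law of $\tau_s$ given $(x,\tau_{<s})$ must depend only on $(x_j,\tau_{<s})$. Define

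$$\mathcal H=\sum_{s\text{ private}}H(\tau_s),\qquad \mathcal J=\sum_{s\text{ joint}}I(x;\tau_s\mid\tau_{<s}).$$

Then every estimator satisfies

$$\mathbb E\Big\|\psi(\tau)-\sum_jx_j\Big\|^2\ge tF\exp\Big(-2-\frac2F\Big(\frac{\mathcal H}t+\mathcal J\Big)\Big).\tag{7}$$

Moreover,

$$\mathcal J\le\sum_{s\text{ joint}}\sum_jI(x_j;\tau_s\mid x_{-j},\tau_{<s}).\tag{8}$$

*Proof.* Apply the second inequality in (5) to $\tau$, and expand both sides over $s$. At a position private to $j$, the only nonzero term on the right is $I(x_j;\tau_s\mid x_{-j},\tau_{<s})$. It is at most the term $I(x;\tau_s\mid\tau_{<s})$ on the left. Removing the private positions gives (8).

Let $P$ be the law of $(x,\tau)$. Define a second law $Q$ with the same prior and the same private kernels. Under $Q$, each joint symbol is drawn from $P(\tau_s\mid\tau_{<s})$, without reference to $x$. Kernels on null histories are chosen arbitrarily, subject to the same dependence restrictions. The chain rule gives

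$$\mathcal J=\mathrm{KL}(P\|Q)=J_1+J_2,$$

where $J_1=\mathrm{KL}(P_\tau\|Q_\tau)$ and $J_2=\mathbb E_P\,\mathrm{KL}(P_{x|\tau}\|Q_{x|\tau})$.

Let $\gamma$ be the Gaussian density. Let $\ell_j(x_j)\le1$ be the product of the kernels private to $j$, evaluated along $\tau$, and put $Z_j=\int\gamma\ell_j$. Under $Q$ and given $\tau$, the $x_j$ are independent, with densities

$$\gamma\ell_j/Z_j\le(2\pi)^{-F/2}/Z_j.$$

Also, $Q(\tau)=\prod_jZ_j\prod_{s\text{ joint}}P(\tau_s\mid\tau_{<s})$. Therefore

$$\mathbb E_P\sum_j\log\frac1{Z_j}=J_1+\sum_{s\text{ private}}H(\tau_s\mid\tau_{<s})\le J_1+\mathcal H .$$

We use the following theorem of Bobkov and Chistyakov [16]. Bounded probability densities on $\mathbb R^F$ satisfy

$$\|f_1*\dots*f_t\|_\infty^{-2/F}\ge\frac1e\sum_j\|f_j\|_\infty^{-2/F}.$$

Let $f_\tau$ be the density of $\Sigma=\sum_jx_j$ under $Q(\cdot\mid\tau)$. This theorem and the arithmetic-geometric mean inequality give

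$$-\log\|f_\tau\|_\infty\ge\frac F2\log\frac{2\pi t}e-\frac1t\sum_j\log\frac1{Z_j}.$$

By data processing, $\mathbb E_P\,\mathrm{KL}(P_{\Sigma|\tau}\|f_\tau)\le J_2$. Hence, under $P$,

$$h(\Sigma\mid\tau)\ge-\mathbb E\log\|f_\tau\|_\infty-J_2\ge\frac F2\log\frac{2\pi t}e-\frac{\mathcal H}t-\mathcal J .$$

Gaussians maximize entropy at a given second moment, so the squared error is at least $\frac F{2\pi e}e^{2h(\Sigma\mid\tau)/F}$. This is (7). ∎

*Proof of Proposition 1.* Fix a code and assume $\Lambda\ge10^7$. Since $M\ge F$, we have $d\ge\Lambda B^3$ and $\log\Lambda\le\log d\le B$.

*Choice of scale.* Apply Lemma 1 to the values $(z_{ja})_j$ in channel $a$. From now on, $\Delta(g)$ denotes the resulting quantity averaged over the run and over $a$. The reciprocals of the integers in $[d/\sqrt\Lambda,\ d/4]$ sum to at least $\log(\sqrt\Lambda/8)\ge\frac14\log\Lambda$. Some $g$ in this interval therefore satisfies

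$$\Delta(g)\le\frac{4B}{g\log\Lambda}.\tag{9}$$

Set $K=\lceil64B\rceil\le g$ and $m=\lfloor d/(2g)\rfloor\ge d/(4g)$. Then $\eta=e^{-K/32}\le e^{-2B}$, and so $\eta(B+144)\le144/d$. Finally, set

$$t=\Big\lfloor\min\Big\{\frac d2,\ \frac{(r-1)\,dF\log\Lambda}{1296\,MB}\Big\}\Big\rfloor .$$

Since $r-1\ge q$ and $\Lambda\ge10^7$, we have $t\ge1$.

*Side information.* Independently of the run, permute the senders uniformly at random. Use the permutation to select disjoint sets $T,G_1,\dots,G_m$, with $|T|=t$ and $|G_i|=g$. Use it also to split each $G_i$ into $K$ parts $G_{ik}$ of size at least $\lfloor g/K\rfloor$. We refer to members of $T$ by their positions in the permutation.

Let $\mathcal R$ consist of the permutation, the features outside $T$, and the masks of senders outside $T\cup G_1\cup\dots\cup G_m$. Given $\mathcal R$, the features $x_T$ remain independent standard Gaussians.

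Given $\mathcal R$ and $y_{<a}$, all values $z_{ja}$ with $j\notin T$ are known. They determine the laws $\mu_{ik}=\mu_{G_{ik}}$ for channel $a$, and hence which integers are absorbed. Zero is always absorbed. For $j\in T$, define

$$v_{ja}=z_{ja}\mathbf 1[z_{ja}\text{ is absorbed}],\qquad u_{ja}=\omega_{ja}(z_{ja}-v_{ja}).$$

Form a transcript by listing, for each $a$, the symbols $(u_{ja})_{j\in T}$ and then $y_a$. Conditionally on $\mathcal R$, each $u_{ja}$ is private to $j$. We designate $y_a$ as joint and apply Lemma 3.

*Private symbols.* The permutation is independent of the values in channel $a$. Lemma 1 and Markov's inequality therefore show that $z_{ja}$ fails to be absorbed with probability at most $16BK/(pqg)$. Its mask bit is independent of this event, so

$$\Pr(u_{ja}\ne0)\le\beta:=\frac{16BK\sqrt\Lambda}{qd}.$$

We have $3BM\beta\le3120F/\sqrt\Lambda\le F$ and $1/d\le\beta\le1$. It follows that

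$$H(u_{ja}\mid\mathcal R)\le H(u_{ja})\le\beta B+\beta\log(e/\beta)\le3B\beta .$$

Summing over $j$ and $a$ gives $\mathbb E\mathcal H\le tF$.

*Joint symbols.* Condition on $\mathcal R$, on $x_T$, and on all symbols preceding $y_a$. Those symbols disclose the current mask bit of a sender $j\in T$ only when $v_{ja}=0$. Thus, up to a constant determined by $\mathcal R$ and the preceding symbols, $y_a$ has the law of

$$N+\sum_{j\in T}\xi_jv_{ja},$$

where $N\sim\mu$ and the $\xi_j$ are independent Bernoulli$(p)$ bits.

Now remove $x_j$ from the conditioning. It affects $y_a$ only through $V=v_{ja}$, and the other senders in $T$ add independent noise. Lemma 2 with $\theta=p$ therefore bounds the corresponding term of (8). The Hellinger distances at $v_{ja}$ are at most those at $z_{ja}$, because $v_{ja}\in\{0,z_{ja}\}$. Averaging over the permutation and the run, and using (9), gives

$$\mathbb E\mathcal J\le tM\Big(\frac{72p^2}m\cdot\frac{\Delta(g)}{pq}+\frac{144p}d\Big)\le\frac{1296\,tMB}{(r-1)\,d\log\Lambda}\le F .\tag{10}$$

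*Conclusion.* Given $\mathcal R$, the decoder yields an estimator of $\sum_{j\in T}x_j$ with the same squared error. By (7) and Jensen's inequality, $dF\,\mathcal E\ge e^{-6}tF$. The definition of $t$ completes the proof. ∎

## Appendix B. Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* Round each scalar feature $x$ toward zero to a multiple of $1/d$, and clip it to $[-d,d]$. The result $\bar x$ is an odd function of $x$, with $|\bar x|\le|x|$ and $\mathbb E(x-\bar x)^2\le2/d^2$.

List $k$ copies of each feature, feature by feature, and assign the list cyclically to the channels. Each channel gets at most $s$ features. Since $k\le M$, the copies of a feature occupy distinct channels.

In each channel, pack the integers $d\bar x$ as digits in base $2d^3+1$. The message has magnitude at most $d^{4s}\le2^b$. Every received digit sum lies in $[-d^3,d^3]$, so the decoder can read it exactly.

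For one feature, adding its copies gives $\sum_jn_j\bar x_j$, where the $n_j$ are independent Binomial$(k,p)$ variables. Output this sum divided by $q+kp$. The $\bar x_j$ are independent and centered, and

$$\mathbb E\Big(\frac{n_j}{q+kp}-1\Big)^2=\frac q{q+kp}=\frac{r-1}{k+r-1}.$$

Adding the rounding error with $(u+v)^2\le2u^2+2v^2$ proves the bound. With exact counts, $n_j$ is hypergeometric. It has the same mean and no larger variance, so the bound still holds. ∎

*Proof of Corollary 1.* For large $d$ we have $B\le b$, and hence $\Lambda\ge d^\delta/b^3\ge d^{\delta/4}$. Proposition 1 gives the lower bound.

For the upper bound, take $s=\lfloor b/(4\log_2d)\rfloor$ in Proposition 2. Then $1\le s\le F$ and $k\ge Mb/(16F\log_2d)$. The term $4/d^2$ is negligible, because $(r-1)F/(Mb)\ge d^{\delta-1}/b\ge1/d$. The zero decoder gives $\mathcal E^*\le1$. ∎

## Appendix C. Proof of Proposition 3

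Within any one channel, the mask bits are still independent Bernoulli$(p)$ variables. We use the construction of Appendix A with three changes:

- Replace $r-1$ by $q$ in the definition of $t$.
- Add the masks of $T$ to $\mathcal R$.
- List all the symbols $u=(u_{ja})$ first, followed by $y=(y_a)$ as one joint symbol.

The bound $\mathbb E\mathcal H\le tF$ is unchanged.

Condition on $\mathcal R$. Let $N_a$ be the contribution of $G_1\cup\dots\cup G_m$ to $y_a$. There is no feedback, so $(N_a)_a$ is independent of $x_T$. The features in $T$ remain independent given $u$. Subadditivity of entropy and (5) give

$$\mathcal J=H(y\mid u)-H(N_1,\dots,N_M)\le\sum_a\sum_{j\in T}I(x_j;y_a\mid x_{-j},u)+\sum_aI(N_a;N_{<a}).\tag{11}$$

A term of the first sum vanishes if $\omega_{ja}=0$. Otherwise Lemma 2 applies with $\theta=1$. As in (10), the expectation of this sum is at most

$$tMp\Big(\frac{72}m\cdot\frac{\Delta(g)}{pq}+\frac{144}d\Big)\le\frac{1296\,tMB}{q\,d\log\Lambda}\le F .$$

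For the second sum we use the following strong data-processing inequality [17]. If $U\to X\to Y$ is a Markov chain, $X$ is binary, and $P_0,P_1$ are the conditional laws of $Y$, then

$$I(U;Y)\le\mathrm{He}(P_0,P_1)\,I(U;X).$$

Fix $a$. For senders in $G_1\cup\dots\cup G_m$, put $X_j=\omega_{ja}$ and $Y_j=(\omega_{j1},\dots,\omega_{j,a-1})$. The pairs $(X_j,Y_j)$ are independent and identically distributed. Let $\alpha_a$ be the squared Hellinger distance between the two conditional laws of $Y_j$ given $X_j$. Since $N_a$ is a function of $X$ and $N_{<a}$ is a function of $Y$,

$$\begin{aligned}I(N_a;N_{<a})&\le\sum_jI(N_a,Y_{<j};Y_j)\le\sum_jI(N_a,X_{<j};Y_j)\\&\le\alpha_a\sum_jI(N_a,X_{<j};X_j)=\alpha_aI(N_a;X)\le\alpha_aB .\end{aligned}$$

By (4), applied to the mask of one sender,

$$pq\sum_a\alpha_a\le\sum_aI(\omega_{ja};\omega_{j,<a})=M\Big(p\log\frac1p+q\log\frac1q\Big)-\log\binom M{pM}\le\log(M+1).$$

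The second sum in (11) is thus at most $B\log(M+1)/(pq)\le F$. So $\mathbb E\mathcal J\le2F$, and (7) with Jensen's inequality yields $\mathcal E\ge e^{-8}t/d$. ∎

## Appendix D. Proof of Proposition 4

Let $D=\lceil d/\varepsilon\rceil$. Round each scalar feature toward zero to a multiple of $D^{-8}$ and clip it to $[-D,D]$. Label the resulting values by integers $0\le u\le2D^9$. Rounding errors are independent and centered, with second moment $O(D^{-2})$.

It suffices to recover the sum of each rounded feature except with probability $O(D^{-4})$. After clipping the output to $[-dD,dD]$, the relative error is then $O(d/D^2)=O(\varepsilon)$. Rescaling $\varepsilon$ by a constant gives the claim.

*Case $r\le2$.* Send each of the $O(\log D)$ bits of $u$ on $k=\lceil C(1+qd)\log D\rceil$ channels. If $n\le d$ senders hold a one in a given position, the total received is Binomial$(nk,p)$. Divide it by $pk$ and round. By Bernstein's inequality, the result differs from $n$ with probability at most

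$$2\exp\Big(-\frac{k}{16(1+qd)}\Big).$$

A union bound over the positions completes this case.

*Case $r>2$.* We use slotted random access, with $k=\lceil C(r+d)\log D\rceil$ channels per feature. Here $r+d\le2(r+qd)$. Draw a table of independent bits $\zeta(a,u)$ with mean $r/(r+d)$. A sender with label $u$ transmits $\zeta(a,u)\,(1+(d+1)u)$ in channel $a$.

The received sum modulo $d+1$ counts the nonzero surviving messages. When that count is one, the decoder reads a label. It outputs the sum of the values of all distinct labels it has read.

Each label has probability $O(D^{-8})$, so the senders have distinct labels except with probability $O(D^{-6})$. Given distinct labels, a specified sender is the only nonzero survivor in a channel with probability

$$\frac1{r+d}\Big(1-\frac1{r+d}\Big)^{d-1}\ge\frac1{e(r+d)},$$

independently across channels. All senders are therefore read except with probability $d\,e^{-k/(e(r+d))}\le D^{-4}$. Fixing a table whose error is at most the average gives a deterministic code.

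In both cases the messages have $O(\log D)$ bits. ∎

## Appendix E. Proof of Proposition 5

Before each exchange, a node-wise layer forms $k$ copies of the positive part and $k$ copies of the negative part of every activation. Let $z\ge0$ be one such column. Split $\mathbf S=\mathbf S_{\rm loc}+\mathbf S_{\rm cut}$ according to the partition. The copy of $z$ in channel $a$ arrives as

$$\mathbf S_{\rm loc}z+\omega_a\mathbf S_{\rm cut}z .$$

This vector is nonnegative, so it passes through the ReLU unchanged. It is at most $\mathbf Sz$ entrywise, with equality if $\omega_a=1$. The entrywise maximum of the $k$ copies is therefore exactly $\mathbf Sz$, unless all $k$ mask bits vanish.

Node-wise ReLU layers compute this maximum using $\max(u,v)=u+\rho(v-u)$. Subtracting the aggregated negative part from the aggregated positive part gives $\mathbf S\mathbf X_{l-1}$. The node's own activations are not masked, and they are carried along as $\rho(x)-\rho(-x)$. One more node-wise layer evaluates (1).

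There are at most $2LF$ groups of copies, and each is lost with probability $q^k$. These events depend on neither the graph nor the input. A union bound completes the proof. ∎
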